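\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Foul}{\mathrm{Foul}}
\begin{document}
\title{The Price of Real Payoffs in\\ Simple Recursive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a known game graph with $n$ terminals can be solved by inspecting $d$ payoffs whenever these are wins and losses. We ask how many must be inspected when they are real numbers, all other computation being free. We show that $O(n^{1/3}d^{2/3}+d\log n)$ expected comparisons always suffice, and that this is optimal in the worst case over graphs when $n^{2/5}\log^{3/5}n\le d\le n/\log^3 n$. Deterministic algorithms may need $\Omega(n)$ comparisons already for $d=n^{2/3}\log^{1/3}n$. Thus real payoffs can be polynomially harder than win/lose payoffs on the same graph.
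\end{abstract}

\section{Introduction}
A standard way to find the value of a game is to ask a series of yes/no questions of the form ``can Max secure at least $\theta$?''. In game tree search, this is the idea behind Pearl's SCOUT \cite{Pearl} and the null-window methods of Plaat {\em et al.} \cite{Plaat}. In combinatorial optimization, it is the idea behind parametric search \cite{Megiddo}. These methods suggest that numerical payoffs add little to the cost of solving a game. We show that, measured by the number of payoffs inspected, they can add a polynomial factor, and we determine this factor for a wide range of parameters.

\subsection{Simple Recursive Games}
A {\em simple recursive game} \cite{AHMS}, also called a deterministic graphical game \cite{Washburn}, is played by moving a token through a finite digraph from a given starting position. At each non-terminal vertex, its owner, {\em Max} or {\em Min}, picks an outgoing arc. If the token reaches a terminal $x$, Max receives the real payoff $p(x)$ from Min. Endless play is worth $0$. A {\em weak solution} consists of the value of the starting position and a positional strategy for each player that secures it.

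Andersson, Hansen, Miltersen and S{\o}rensen \cite{AHMS} asked whether a comparison-based algorithm can solve these games in linear time, as retrograde analysis does for win/lose payoffs. They obtained an almost-linear bound for weak solutions by solving a sequence of coarsened games. (A linear time algorithm was proposed by Chechik {\em et al.} \cite{CKTZZ}, but Gorbachev \cite{Gorbachev} has found a counterexample to it.) They also presented an algorithm of Paterson that weakly solves any game with $n$ terminals using $O(n)$ comparisons. Some graphs force us to look at $\Omega(n)$ terminals even for win/lose payoffs. So in the worst case over all graphs, counting comparisons reveals no difference between the two kinds of payoffs.

\subsection{Pruning}
Many graphs, however, can be solved while ignoring most of their terminals. This matters when the rules of the game are known but each payoff is expensive to evaluate. Call the inspection of one payoff a {\em probe}. Paterson's algorithm starts by finding the median payoff, so it probes every terminal, whatever the graph. This leads us to compare the two kinds of payoffs one graph at a time.
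\vspace{1em}

\noindent{\bf Main Question.}
{\em If a game graph can be solved with $d$ probes for all win/lose payoffs, can it be weakly solved with about $d$ probes for all real payoffs?}
\vspace{1em}

\noindent The closest earlier results point towards a positive answer. Saks and Wigderson \cite{SW} studied both kinds of payoffs on trees. For the complete binary tree, they found the same randomized exponent $0.753\ldots$ for both. Cleve, Gavinsky and Yonge-Mallo \cite{CGY} gave a {\em quantum} reduction from min/max trees to and/or trees that loses a factor $O(\log n)$. It uses Grover search to draw a random payoff from the current search interval, and they point out that this step is too expensive classically.

For general graphs, we know of three earlier bounds: Paterson's $O(n)$, the bound $O(d^2)$ from parametric search, and the bound $O(d\log k)$ from bisection when the payoffs lie in $\{1,\dots,k\}$. We are not aware of an earlier lower bound that is superlinear in $d$.

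\subsection{Our Results}
The answer to the main question is no. Throughout, the graph is known, $n$ is its number of terminals, and we count only probes or comparisons. We make no claims about running time.

\subsubsection*{A Sublinear Upper Bound.}
If a graph has a zero-error win/lose algorithm making $d\ge1$ expected probes, then it can be weakly solved for real payoffs, without error, using
\[ O(n^{1/3}d^{2/3}+d\log n) \]
expected comparisons (Theorem~\ref{thm:upper}). The graph may have cycles.

\subsubsection*{A Matching Lower Bound.}
For all $n\ge d\ge2$ there is an acyclic graph, with at most $n$ terminals and polynomially many arcs, that has a {\em deterministic} win/lose algorithm making $d$ probes, but on which finding the value for real payoffs takes
\[ \Omega\bigl(\min\{\,n^{1/3}d^{2/3},\ d^{3/2}/\sqrt{\log d}\,\}\bigr) \]
probes, even with randomization and bounded error (Theorem~\ref{thm:rand}). The two bounds agree up to a constant factor when $n^{2/5}\log^{3/5}n\le d\le n/\log^3n$. For example, when $d=\sqrt n$ the earlier bounds give only $O(n)$, and the answer is $\Theta(n^{2/3})$. The same graphs show that bisection is optimal up to a factor $O(\log\log k)$ for $4\le k\le2^{\sqrt d}$ (Corollary~\ref{cor:bisect}).

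\subsubsection*{Deterministic Algorithms.}
Without randomization the lower bound rises to $\Omega(\min\{n,\ d^{3/2}/\sqrt{\log d}\})$ (Theorem~\ref{thm:det}). So Paterson's algorithm is an optimal deterministic algorithm even on some graphs where $O(n^{2/3}\log^{1/3}n)$ probes settle every win/lose instance.

For bounds in terms of $d$ alone, we leave a gap: the right exponent lies between $3/2$ and $2$.

\section{Preliminaries}
Logarithms are to base $2$, and $[r]=\{1,\dots,r\}$. A {\em game graph} is a simple recursive game with a starting position but with its payoffs left unspecified. We write $\Val(p)$ for the value under the payoff assignment $p$. Both players have optimal positional strategies, so $\Val(p)$ is a payoff or $0$ \cite{AHMS}.

\begin{definition}
A {\em win/lose algorithm of cost $d$} for a game graph is a probability distribution over decision trees, each of which computes $\Val(p)$ for all $p$ with payoffs in $\{-1,1\}$, such that the expected number of probes is at most $d$ for every such $p$. We assume $1\le d\le n$.\qed
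\end{definition}

Our algorithms only compare payoffs with each other and with $0$. They report a nonzero value by naming a terminal that has it as its payoff.

\begin{proposition}\label{prop:test}
Given a win/lose algorithm of cost $d$, each of the following takes at most $2d$ expected comparisons.
\begin{enumerate}
\item {\em Testing} a number $\theta$, that is, deciding whether $\Val(p)$ is smaller than, equal to or larger than $\theta$.
\item Finding a weak solution when $\Val(p)$ is known.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $p_\theta(x)$ be $1$ if $p(x)\ge\theta$ and $-1$ otherwise. A probe to $p_\theta$ costs one comparison. For $\theta>0$ we have $\Val(p)\ge\theta$ exactly when $\Val(p_\theta)=1$. For $\theta\le0$ we have $\Val(p)\ge\theta$ exactly when $\Val(p_\theta)\ge0$. A symmetric second run decides whether $\Val(p)\le\theta$.

Now let $v=\Val(p)$. Run the win/lose algorithm on $p_v$, and then set all unprobed payoffs to $-1$. The tree follows the same path, so the value of this win/lose game is unchanged. Take an optimal positional strategy for Max in it. Every resulting play ends in a terminal with $p(x)\ge v$, or else is infinite, which is possible only if $v\le0$. So the strategy secures $v$ under $p$. The strategy for Min is found symmetrically.
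\qed\end{proof}

\begin{remark}
It therefore suffices to find the value. After testing $0$, and exchanging the players if necessary, we may assume that it is positive.
\end{remark}

Our lower bounds hold for algorithms that see the number $p(x)$ when they probe $x$ and need only output $\Val(p)$. An algorithm making $q$ comparisons can be simulated with $2q+1$ such probes. Our hard instances have integer payoffs with ties. Adding $i/(n+1)$ to the $i$th payoff removes the ties and preserves the integer part of the value.

We shall hide messages by the coset coding of Ozarow and Wyner \cite{OW}.

\begin{lemma}\label{lem:code}
For every $h\ge1$ there is an $h\times5h$ matrix $H$ of rank $h$ over $\mathbb F_2$ with the following property. For every $\mu$, any $h$ coordinates of a uniformly random solution $y$ of $Hy=\mu$ are independent fair bits.
\end{lemma}
\begin{proof}
Choose $H$ uniformly. A fixed nonempty sum of rows has weight at most $h$ with probability $2^{-5h}\sum_{i\le h}\binom{5h}{i}\le 2^{-1.39h}$, by the entropy bound. So for some $H$ all these sums have weight above $h$. The rows of this $H$, together with any $h$ distinct unit vectors, are linearly independent. Hence, for uniform $y$, the vector $Hy$ and any $h$ coordinates of $y$ are jointly uniform.
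\qed\end{proof}

\section{Solving Games with Few Probes}
Fix a win/lose algorithm of cost $d$, and let $v=\Val(p)>0$. A {\em window} is an open interval of positive numbers known to contain $v$.

\subsection{Within a Window}
Parametric search \cite{Megiddo} simulates the win/lose algorithm at an unknown threshold, and makes a test whenever the simulation could continue in two ways. We instead follow both continuations, and make a test only when too many have accumulated. The window is divided by {\em breakpoints} into open {\em cells}. Each cell holds a node of a decision tree, which is reached under $p_\theta$ for every $\theta$ in the cell.

\paragraph{Algorithm.}
We are given a window and an integer $w\ge0$. Draw one tree from the win/lose algorithm, and start with a single cell holding its root. Repeat the following round.
\begin{enumerate}
\item For each cell that is not at a leaf, compare the payoff probed at its node with the two ends of the cell. If the payoff lies inside, make it a breakpoint and split the cell. Advance the resulting cell or cells to the appropriate children.
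\item If there are more than $w$ breakpoints, test a median breakpoint, using fresh randomness. Stop if it is $v$. Otherwise shrink the window to the side that contains $v$.
\item If two neighboring cells are at leaves, the lower with value $1$ and the upper with a smaller value, output the breakpoint between them.
\end{enumerate}

\paragraph{Analysis.}
In step 3 we have $v\ge\theta$ throughout the lower cell and $v<\theta$ throughout the upper one, so the output is correct.

Choose $\theta^-<v<\theta^+$ in the initial window so that $v$ is the only payoff in $[\theta^-,\theta^+]$. Both numbers stay inside cells until the algorithm stops. Let $R$ be the larger of the lengths of the two paths that the tree follows under $p_{\theta^-}$ and $p_{\theta^+}$. Then $\mathrm E[R]\le2d$. After $R$ rounds, the cells of $\theta^-$ and $\theta^+$ are at leaves with value $1$ and less than $1$, respectively. Only $v$ can separate them, so step 3 applies. Thus there are at most $R$ rounds.

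Step 1 turns at most $w$ breakpoints into at most $2w+1$, and step 2 brings their number back to at most $w$. So step 1 uses at most $2(w+1)$ comparisons per round. A test that does not find $v$ removes at least $(w+1)/2$ distinct payoffs from the window. There is at most one test per round, and its expected cost given the past is at most $2d$. This proves the following.

\begin{lemma}\label{lem:window}
Given a window containing $s$ distinct payoffs, the value can be found with $O\bigl(d(w+1)+d\min\{d,\,s/(w+1)\}\bigr)$ expected comparisons.\qed
\end{lemma}
The choice $w=0$ gives the $O(d^2)$ bound of parametric search.

\subsection{In General}
\paragraph{Algorithm.}
Let $q=\lceil n^{1/3}d^{2/3}\rceil$, and start with the window $(0,\infty)$.
\begin{enumerate}
\item Sample $q$ terminals uniformly and independently.
\item While the window contains sampled payoffs, test their median. Stop if it is $v$, and otherwise shrink the window.
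\item Apply Lemma~\ref{lem:window} with $w=\lfloor\sqrt{n/q}\rfloor$.
\end{enumerate}

\paragraph{Analysis.}
With linear-time selection \cite{BFPRT}, step 2 takes $O(1+\log q)$ tests and $O(q)$ other comparisons. Among the distinct payoffs that are at least $v$, the $j$th smallest can lie in the window in step 3 only if the sample misses $j$ particular terminals. This has probability at most $e^{-jq/n}$. The same holds below $v$, so the window contains at most $2n/q$ distinct payoffs in expectation. Step 3 therefore has expected cost $O(d\sqrt{n/q})=O(n^{1/3}d^{2/3})$. Proposition~\ref{prop:test} supplies the strategies.

\begin{theorem}\label{thm:upper}
A game graph with $n$ terminals and a win/lose algorithm of cost $d$ can be weakly solved for arbitrary real payoffs, without error, using $O(n^{1/3}d^{2/3}+d\log n)$ expected comparisons.\qed
\end{theorem}

\section{Games Where Real Payoffs Are Harder}
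Our games pass through $r$ stages. Each stage has a {\em lock} with $r$ candidates, at most one of which opens it. Checking one candidate takes about $h$ probes, and searching the whole lock takes about $rh$. Each stage also has a {\em list} of $r$ terminals.

With win/lose payoffs, the list singles out one candidate, and later stages matter only if that candidate opens the lock. So at most one lock is ever searched, and the total cost is $O(rh)$. With real payoffs, different thresholds single out different candidates. The lists no longer help, and $\Omega(r)$ locks must be searched.

The locks use known ideas. An all-ones column with pointers to zeros in the other columns is the device of G\"o\"os, Pitassi and Watson \cite{GPW}, developed further by Ambainis {\em et al.} \cite{ABBLSS}. Storing a certificate where it can be found only by knowing the answer is the cheat sheet idea of Aaronson, Ben-David and Kothari \cite{ABK}. What we add is the chaining of locks through lists, in a form that is monotone in every payoff and hence is a game.

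\subsection{The Construction}
Let $r,h,L,P$ be powers of two with
\begin{equation}\label{eq:param}
r\ge32,\qquad h\ge7r\log h,\qquad h\ge r,\qquad L\le r^3,\qquad r\le P\le r^4h .
\end{equation}
In every assignment that we consider, all payoffs lie between two numbers called {\em low} and {\em high}. In the win/lose case these are $-1$ and $1$.

\paragraph{Terminals.}
There is a {\em pool} of $P$ terminals, and there are $L$ locks. Lock $\ell$ has the candidates $(\ell,a)$ for $a\in[r]$. Each candidate owns a {\em column} of $h$ terminals and a {\em sheet} of $5h$ pairs of terminals $(y_i^0,y_i^1)$. This makes $P+11Lrh$ terminals in all.

A sheet is {\em clean} if each pair has one high and one low terminal. The superscripts of the high terminals then spell a string $y$, and the {\em message} of the candidate is $Hy$, with $H$ from Lemma~\ref{lem:code}. We divide the message into fields that name
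\begin{itemize}
\item a terminal $x_b$ in the $b$th column of the candidate's own lock, for each $b\in[r]$,
\item a lock, and
\item a list $(z_1,\dots,z_r)$ of pool terminals.
\end{itemize}
The fields take $r\log h+\log L+r\log P\le7r\log h\le h$ bits, and surplus bits are ignored.

\begin{definition}
The candidate $(\ell,a)$ {\em opens} lock $\ell$ if its column is entirely high, its sheet is clean, and the terminals $x_b$ named by its message are low for all $b\ne a$.\qed
\end{definition}

\paragraph{Positions.}
We write $\vee$ for a Max-vertex and $\wedge$ for a Min-vertex. Fix a candidate $c$ and a field of its message. For each possible content $i$, the condition that the field equals $i$ has a Boolean circuit of size $h^{O(1)}$ in $y$. Pushing negations to the inputs turns it into a position $g_i$ over the sheet. If the sheet is clean, then $g_i$ is high when the condition holds and low otherwise. For any positions $U_i$, the position $\bigvee_i(g_i\wedge U_i)$ then has the value of the $U_i$ that the field names. We say that it {\em selects} this $U_i$.

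Let $x_b[c]$ and $z_i[c]$ select the terminals $x_b$ and $z_i$ named by $c$. For $c=(\ell,a)$, define
\begin{align*}
\On_c&=\bigwedge_{x\text{ in the column of }c}x\ \wedge\ \bigwedge_i\,(y_i^0\vee y_i^1),\\
\Foul_c&=\bigvee_i\,(y_i^0\wedge y_i^1)\ \vee\ \bigvee_{b\ne a}x_b[c],
\end{align*}
where the pairs are those of the sheet of $c$. We also allow $c$ to be a start symbol $\circ$, whose hard-wired message names lock $1$ and the first $r$ pool terminals.

Put $F_{r+1}^c=z_1[c]$. For $j=r,\dots,1$, let the lock field of $c$ select $F_j^c$ from the positions
\[
\bigvee_{a=1}^r\Bigl(\On_{(\ell,a)}\wedge\Bigl(\Foul_{(\ell,a)}\vee\bigl(z_1[c]\wedge\dots\wedge z_{a-1}[c]\wedge(z_a[c]\vee F_{j+1}^{(\ell,a)})\bigr)\Bigr)\Bigr),
\]
one for each $\ell\in[L]$. The starting position is $F_1^\circ$. This graph, which we call $G(r,h,L,P)$, is acyclic. Its size is polynomial in its number of terminals. Below, $\Val(F)$ denotes the value of a position $F$.

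\begin{lemma}\label{lem:stage}
Let $j\le r$, and let $c$ be $\circ$ or have a clean sheet. Suppose that its message names the lock $\ell$ and the list $(z_1,\dots,z_r)$, and that every terminal of lock $\ell$ is high or low.
\begin{enumerate}
\item If $(\ell,a)$ opens the lock, then
\[ \Val(F_j^c)=\min\bigl\{p(z_1),\dots,p(z_{a-1}),\ \max\{p(z_a),\Val(F_{j+1}^{(\ell,a)})\}\bigr\}. \]
\item If no candidate opens the lock, then $\Val(F_j^c)=\max_a\Val(\On_{(\ell,a)})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The positions $\On$ and $\Foul$ of the lock are all high or low. A candidate opens the lock exactly when its $\On$ is high and its $\Foul$ is low. In that case every other column has a low terminal, so every other $\On$ is low. This gives the first claim. If no candidate opens the lock, every high $\On$ comes with a high $\Foul$, which gives the second.
\qed\end{proof}

\begin{proposition}\label{prop:easy}
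$G(r,h,L,P)$ has a deterministic win/lose algorithm that makes at most $24rh$ probes.
\end{proposition}
\begin{proof}
We maintain a position $F_j^c$ that has the value of the game, where $c$ is $\circ$ or has a clean sheet that we have read. If $j=r+1$, one probe finishes the task. Otherwise let $c$ name the lock $\ell$ and the list $(z_1,\dots,z_r)$. Probe the list, and let $z_b$ be its first low terminal, with $b=r+1$ if there is none.

If $b\le r$, check whether $(\ell,b)$ opens the lock, using at most $11h+r$ probes. If it does, then $F_{j+1}^{(\ell,b)}$ has the value of the game by Lemma~\ref{lem:stage}, and we continue from there.

In all other cases, probe the whole lock and stop. If no candidate opens it, Lemma~\ref{lem:stage} gives the value. If $(\ell,a)$ opens it, then $a\ne b$, and the same lemma shows that the value is high for $a<b$ and low for $a>b$. The total number of probes is at most $r(11h+2r)+11rh\le24rh$.
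\qed\end{proof}

\paragraph{Hard Payoffs.}
From now on, let $B=r+1$, let low be $1$, and let high be $1+B^{r+1}$. Every lock terminal will be high or low, and every sheet will be clean.

\begin{definition}\label{def:chain}
A {\em chain of length $t\le r$} consists of locks $\ell_1,\dots,\ell_{t+1}$, lists $Z_1,\dots,Z_{t+1}$ and indices $a_1,\dots,a_t$ with the following properties.
\begin{enumerate}
\item The start symbol names $\ell_1$ and $Z_1$.
\item For $j\le t$, the candidate $(\ell_j,a_j)$ opens its lock and names $\ell_{j+1}$ and $Z_{j+1}$.
\item For $j\le t+1$, the $i$th terminal of $Z_j$ has payoff $u_j+(B-i)B^{r+1-j}$, where $u_1=1$ and $u_{j+1}=u_j+(B-a_j)B^{r+1-j}$.\qed
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:chain}
Suppose that the payoffs contain a chain of length $t$. If $t=r$, the value of the game is $u_{r+1}+r$, and this number determines $a_r$. If $t<r$ and every column of lock $\ell_{t+1}$ has a low terminal, the value is $u_{t+1}$.
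\end{lemma}
\begin{proof}
Let $u$ be the claimed value. Written in base $B$ with $r+1$ digits, the number $u-1$ begins with $B-a_1,\dots,B-a_t$. So $u$ determines these indices, and $u_{j+1}\le u<u_{j+1}+B^{r+1-j}$ for all $j\le t$. In other words, $u$ is at least the $a_j$th payoff of $Z_j$ and smaller than all earlier payoffs of $Z_j$.

Follow the positions $F_j$ along the chain. If $t=r$, the position $F_{r+1}$ has value $u$. If $t<r$, the position $F_{t+1}$ has value $1$ by Lemma~\ref{lem:stage}. This equals $u$ when $t=0$, and otherwise it gives $F_t$ the value $u_{t+1}=u$. In each case, the first part of Lemma~\ref{lem:stage} carries the value $u$ back to $F_1$.
\qed\end{proof}

In both lower bounds, a probe to a sheet reveals a whole pair, that is, one bit of $y$. We assume that no terminal or pair is probed twice.

\subsection{Against Deterministic Algorithms}
Take $L=r$ and $P=r^2h$, so that there are $12r^2h$ terminals.

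\paragraph{Adversary.}
The adversary maintains a chain, whose length $t$ is initially $0$. Lock $\ell_{t+1}$ is called {\em current}. A probe to a pool terminal outside the lists is answered by low. The first $h-1$ probes to a candidate are answered by high in the column and by the bit $0$ in the sheet. When the $h$th probe arrives, the candidate becomes {\em spent}. Before answering, the adversary fixes all its terminals by one of two rules.
\begin{enumerate}
\item If it was the last unspent candidate of the current lock, use it to extend the chain. Choose a new current lock that has an unspent candidate. Choose a new list of $r$ distinct unprobed pool terminals outside the earlier lists, and give them the payoffs of Definition~\ref{def:chain}. Make the column entirely high. Complete the sheet so that it names the new lock, the new list, and a low terminal in each other column of its own lock.
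\item Otherwise, make one unprobed terminal of the column low and the others high, and complete the sheet in any clean way.
\end{enumerate}

\paragraph{Analysis.}
Suppose that an algorithm stops after fewer than $r^2h/4$ probes. A lock with all its candidates spent has received at least $rh$ probes, so there are fewer than $r/4$ such locks. In particular $t<r/4$, and a new current lock is always available. So is a new list, since $P-r^2h/4-r(r+1)\ge r$. In rule 1, the other columns of the lock have low terminals by rule 2, and Lemma~\ref{lem:code} lets us complete the sheet.

When the algorithm stops, the current lock has an unspent candidate. We complete the payoffs in two ways, making all unassigned pool terminals low at the end. In the first, we apply rule 2 to all unspent candidates. In the second, we first spend the remaining candidates of the current lock according to the rules, which extends the chain once, and then apply rule 2 to all others. By Lemma~\ref{lem:chain}, the values are $u_{t+1}$ and $u_{t+2}>u_{t+1}$. So the algorithm errs on one of them, and $r^2h/4$ probes are necessary.

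Given $n$ and $d$, let $r$ be the largest power of two with
\begin{equation}\label{eq:choice}
r\le\min\Bigl\{\,n/d,\ \sqrt{d/(336\log d)}\,\Bigr\},
\end{equation}
and let $h$ be the largest power of two with $24rh\le d$. If the minimum is at least $32$, then $h>d/(48r)\ge7r\log d$, so \eqref{eq:param} holds. The graph has $12r^2h\le rd\le n$ terminals, and the lower bound is $\Omega(rd)$. If the minimum is below $32$, we only need a lower bound of $\Omega(d)$. A single Max-vertex with $d$ terminals provides this, even against randomized algorithms. Together with Proposition~\ref{prop:easy}, we obtain the following.

\begin{theorem}\label{thm:det}
For all integers $n\ge d\ge2$ there is an acyclic game graph with at most $n$ terminals, $n^{O(1)}$ arcs, and a deterministic win/lose algorithm making at most $d$ probes, on which every deterministic algorithm that finds the value for real payoffs makes $\Omega(\min\{n,\ d^{3/2}/\sqrt{\log d}\})$ probes in the worst case.\qed
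\end{theorem}

\subsection{Against Randomized Algorithms}
A randomized algorithm could enter the chain halfway by sampling. To prevent this, we take $L=r^3$ and $P=r^4h$, so that there are $12r^4h$ terminals.

\paragraph{Distribution.}
Make the following choices uniformly and independently: a {\em hole} in every column, the indices $a_1,\dots,a_r$, the locks $\ell_2,\dots,\ell_{r+1}$, and all entries of the lists $Z_2,\dots,Z_{r+1}$. There is a {\em collision} if two of $\ell_1,\dots,\ell_r$ coincide, or if two of the $r(r+1)$ list entries coincide. Its probability is at most
\[ \frac{r^2}{2L}+\frac{r^2(r+1)^2}{2P}\le\frac1{2r}+\frac2h\le\frac1r . \]
In case of a collision, make all payoffs low.

Otherwise, call the candidates $(\ell_j,a_j)$ with $j\le r$ {\em planted}. The column of $(\ell_j,a_j)$ is entirely high. Its sheet spells a uniformly random solution of $Hy=\mu_j$, where $\mu_j$ names the holes of lock $\ell_j$, the lock $\ell_{j+1}$ and the list $Z_{j+1}$, and has surplus bits $0$. For every other candidate, the hole is low, the rest of the column is high, and the sheet spells a uniformly random string. The sheets are drawn independently. The lists get the payoffs of Definition~\ref{def:chain}, and the rest of the pool is low. This yields a chain of length $r$.

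\paragraph{Analysis.}
Fix a deterministic algorithm that makes at most $q=r^2h/100$ probes. We compare its real run with a {\em rehearsal}. The rehearsal uses the same holes, indices, locks and lists, whether or not they collide, but it plants the chain one link at a time.

The rehearsal keeps a counter $t$, initially $0$. The locks $\ell_1,\dots,\ell_t$ are {\em passed}, and if $t<r$ then $\ell_{t+1}$ is {\em current}. A candidate in a lock that is not passed becomes {\em exposed} at the first probe that either hits its hole or is the $(h/2)$th probe to the candidate. If $t<r$ and a probe exposes $(\ell_{t+1},a_{t+1})$, then $t$ is increased by one before the probe is answered. The answers are as follows.
\begin{itemize}
\item A pool terminal in $Z_1,\dots,Z_{t+1}$ has the payoff that Definition~\ref{def:chain} gives to its first occurrence. Other pool terminals are low.
\item For $j\le t$, the column of $(\ell_j,a_j)$ is high. A new bit of its sheet is drawn as in a uniform solution of $Hy=\mu_j$, conditioned on the bits already answered. Lemma~\ref{lem:code} ensures that such solutions exist.
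\item For every other candidate, the hole is low, the rest of the column is high, and the sheet bits are fair coin flips.
\end{itemize}

For $j\in[r]$, let {\em time $j$} be the moment when $t$ becomes $j$, or the end of the rehearsal if this never happens. Let $A_j$ be the event that, by time $j$, a terminal of $Z_{j+1}$ has been probed or a candidate of lock $\ell_{j+1}$ has been exposed. If $A_j$ holds when $t$ becomes $j$, the rehearsal ends at once. By construction,
\begin{equation}\label{eq:indep}
\text{the rehearsal up to time $j$ is independent of $\ell_i$, $Z_i$ and $a_i$ for $i>j$.}
\end{equation}

\begin{lemma}\label{lem:couple}
The real run and the rehearsal can be coupled so that they coincide unless there is a collision or some $A_j$ occurs.
\end{lemma}
\begin{proof}
Fix holes, indices, locks and lists without a collision. In the real run, draw each sheet bit from its conditional distribution when it is probed. The two ways of answering can then differ only on $Z_{j+1}$ and on the candidate $(\ell_j,a_j)$, for $j>t$.

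A probe to such a list causes $A_j$. A probe that leaves such a candidate unexposed is answered in both runs by high in the column and, by Lemma~\ref{lem:code}, by a fair bit in the sheet. A probe that exposes it causes $A_{j-1}$ if $j>t+1$. If $j=t+1$, that probe increases $t$, after which the two runs treat the candidate alike. So until some $A_j$ is caused, each answer has the same conditional distribution in both runs, and we give the same answer in both.
\qed\end{proof}

\begin{lemma}\label{lem:slow}
In the rehearsal, $\Pr[A_1\cup\dots\cup A_r]\le1/20$, and the final value of $t$ has expectation at most $4r/25$.
\end{lemma}
\begin{proof}
Let $N$ be the total number of exposed candidates. Consider an unexposed candidate in a lock that is not passed. Its hole has influenced the rehearsal only by not being hit. So the hole is uniform among more than $h/2$ unprobed terminals, and a probe hits it with conditional probability at most $2/h$. Moreover, at most $2q/h$ candidates receive $h/2$ probes. Hence
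\[ \mathrm E[N]\le4q/h=r^2/25 . \]
By \eqref{eq:indep}, we have $\Pr[A_j]\le rq/P+\mathrm E[N]/L\le1/(20r)$. This gives the first claim.

When a lock becomes current and the rehearsal continues, none of its candidates is exposed. While it stays current, $a_{t+1}$ is uniform among its unexposed candidates, given the rehearsal so far and all the holes. Call an exposure in the current lock {\em early} if fewer than $r/2$ of its candidates were exposed before. An early exposure increases $t$ with conditional probability at most $2/r$. These increases thus number at most $2\,\mathrm E[N]/r$ in expectation. Every other increase passes a new lock with at least $r/2$ exposed candidates, so there are at most $2N/r$ of them. The expected total is at most $4\,\mathrm E[N]/r\le4r/25$.
\qed\end{proof}

By Markov's inequality and $r\ge32$, the counter reaches $r-1$ with probability less than $1/6$. If it does not, the whole rehearsal takes place by time $r-1$. By \eqref{eq:indep}, the probability that this happens and the output encodes the correct $a_r$ is at most $1/r$. By Lemmas~\ref{lem:chain}, \ref{lem:couple} and~\ref{lem:slow}, the real run therefore finds the value with probability at most
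\[ \frac1r+\frac1{20}+\frac16+\frac1r<\frac13 . \]

Now suppose that a randomized algorithm has, on every input, error at most $1/3$ and expected cost at most $q/3$. If we cut it off when it would exceed $q$ probes, it still succeeds with probability at least $1/3$. Fixing its coins then contradicts the bound above. So $r^2h/300$ expected probes are necessary.

Finally, choose $r$ and $h$ as for Theorem~\ref{thm:det}, but with $(n/d)^{1/3}$ in place of $n/d$ in \eqref{eq:choice}. The number of terminals is $12r^4h\le r^3d\le n$, and the lower bound is again $\Omega(rd)$.

\begin{theorem}\label{thm:rand}
For all integers $n\ge d\ge2$ there is an acyclic game graph with at most $n$ terminals, $n^{O(1)}$ arcs, and a deterministic win/lose algorithm making at most $d$ probes, on which every randomized algorithm that finds the value for real payoffs with error at most $1/3$ makes
\[ \Omega\bigl(\min\{\,n^{1/3}d^{2/3},\ d^{3/2}/\sqrt{\log d}\,\}\bigr) \]
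expected probes in the worst case.\qed
\end{theorem}

The first term is the smaller one when $d\ge n^{2/5}\log^{3/5}n$, and it is at least $d\log n$ when $d\le n/\log^3n$. Theorems~\ref{thm:upper} and~\ref{thm:rand} thus give a tight answer to the main question in this range.

\begin{corollary}
Let $n^{2/5}\log^{3/5}n\le d\le n/\log^3n$. Over all game graphs with at most $n$ terminals and a win/lose algorithm of cost at most $d$, the worst-case expected number of comparisons needed for a weak solution is $\Theta(n^{1/3}d^{2/3})$.\qed
\end{corollary}

Our hard payoffs are integers between $1$ and $1+(r+1)^{r+1}$. So for large $k$ they fit into $\{1,\dots,k\}$ with some $r=\Theta(\log k/\log\log k)$. When $k\le2^{\sqrt d}$, we can choose such an $r$ that also respects the second bound in \eqref{eq:choice}. For bounded $k$, the single Max-vertex again suffices.

\begin{corollary}\label{cor:bisect}
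For $4\le k\le2^{\sqrt d}$ there is a game graph with a deterministic win/lose algorithm making at most $d$ probes, on which finding the value for payoffs in $\{1,\dots,k\}$ takes $\Omega(d\log k/\log\log k)$ expected probes, even with error $1/3$.\qed
\end{corollary}

\end{document}
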